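# Fast Non-Parametric Bayesian Inference Beyond Trees: Smooth Sub-Densities with Factorizing Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian density estimation on trees is exactly solvable because disjoint cells do not interact. The price is discontinuity and slow learning in several dimensions. We construct a solvable model without cells. It is a single prior, independent of the sample size $n$, on analytic sub-probability densities on the $d$-dimensional torus. Its posterior is an explicit countable mixture of product measures. For fixed $d$ and every data set, the evidence and the predictive density can be computed deterministically to $t$ bits in $n\cdot\mathrm{poly}(t,\log n)$ operations. If the true density is bounded away from zero and has dominating mixed Hölder smoothness of any unknown order $\alpha>0$, the posterior contracts in Hellinger distance at rate $n^{-\alpha/(2\alpha+1)}$ up to logarithms, and the missing mass vanishes at the square of this rate. Near-minimax rates for isotropic, anisotropic and low-order interaction classes follow. The constants are large and depend on $d$.

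## 1 INTRODUCTION

**Inference.** A sample $D=(x^1,\dots,x^n)$ is drawn i.i.d. from an unknown density $f$ on $[0,1)^d$. Once a prior is chosen, prediction and model comparison reduce to one integral, the evidence. One would like a prior for which this integral is easy, and whose posterior learns $f$ about as fast as any estimator can.

**Solvable models.** Hutter [Hut04] computed the evidence of a mixture over infinite trees exactly, in essentially linear time. He left continuous densities as a challenge, and identified the obstacle: continuity destroys the independence of subtrees. Optional Pólya trees [WM10] extend his recursion. Their adaptive rates are known for smoothness at most one [CR21], which is also the range covered by the recent partition posterior of [SYF26]. Their output can be smoothed afterwards [JMY13], but the result is no longer a posterior.

Partitions have a second weakness. In regression, trees with constant leaves suffer the full curse of dimensionality even for additive functions [TAY21]. Conjugate priors for graphical models do exploit structure, but their closed forms require a decomposable graph [DL93].

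**Smooth models.** Random series [SG15] and forests of shifted Pólya trees [Ran20] adapt to higher smoothness, but give up the fast recursion. For continuous splines, the explicit posterior formula of [SG15] has exponentially many terms. Langevin algorithms give randomized polynomial-time approximations for certain posteriors with Gaussian priors [NW24, Alt22].

On the frequentist side, dominating mixed smoothness gives rates whose exponent does not depend on $d$ [Neu00, DTU18]. We know of no earlier prior that attains these rates and has a factorizing posterior or a nearly linear time algorithm for its evidence.

**Our tangent model.** The functional $f\mapsto\int f\ln f$ is convex. A linear functional $f\mapsto\int f\ln q$ lies below it exactly when $\int q\le1$. We show that, near a smooth base density, this entropy functional is *exactly* a sum of convex functions, each depending on one linear statistic of $f$.

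We replace each of these functions by one of its tangents, chosen independently at random. The sum of the tangents defines a smooth function $q$, and we prove that $\int q\le1$. The likelihood factorizes, however much the statistics overlap. If the tangents do not fit together, $q$ loses mass, and the likelihood penalizes this loss. The data therefore enforce the compatibility that a prior on normalized densities would have to build in.

**Borrowed ideas.** Bayes mixtures of semimeasures are standard in universal prediction [Hut05]. Decomposable bounds on a partition function are used for graphical models [WJW05, SM05], where they are generally not tight. Convexifying polynomials by adding and subtracting convex terms is also familiar, see [AH18]. Our frequency decomposition is the usual one for mixed smoothness [DTU18], and the passage from evidence to contraction follows [BC91, Zha06]. The new ingredient is a decomposition that is exact, and has few enough significant terms to preserve the minimax exponent.

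**Contents.** Section 2 states the main theorem and gives example classes. Section 3 decomposes the entropy. Section 4 defines the prior and derives the evidence. Section 5 proves the rates, Section 6 presents the algorithm, and Section 7 discusses limitations.

## 2 SETUP AND MAIN RESULT

**Sub-densities and evidence.** Let $\Gamma=[0,1)^d$ with opposite faces identified, so that all smoothness assumptions are periodic. A *sub-density* is a function $q\ge0$ with $\int q\le1$. It becomes a probability distribution when the missing mass is put on an extra point that is never observed. A prior $\Pi$ on sub-densities is thus an ordinary Bayesian model. Its evidence and predictive density are
$$p(D)=\int\prod_{i=1}^nq(x^i)\,\Pi(dq),\qquad p(x|D)=\frac{p(D,x)}{p(D)}.$$
The squared Hellinger distance to a probability density $f$ is
$$h^2(f,q)=2-2\int\sqrt{fq}=\int(\sqrt f-\sqrt q)^2+\Big(1-\int q\Big).$$
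It bounds both the missing mass and $h^2(f,q/\!\int q)$.

**Mixed smoothness.** Let $\chi(u)$ equal $1$ for $|u|\le1$, $\cos\frac\pi2(|u|-1)$ for $1\le|u|\le2$, and $0$ otherwise. For a power of two $N$ and frequencies $\nu\in\mathbb Z$, put
$$\kappa_0(\nu)=\chi(\nu/N),\qquad \kappa_l(\nu)=\Big[\chi^2\big(\tfrac{\nu}{2^lN}\big)-\chi^2\big(\tfrac{\nu}{2^{l-1}N}\big)\Big]^{1/2}\quad(l\ge1).$$
Then $\sum_l\kappa_l^2=1$. On the support of $\kappa_l$ we have $|\nu|<2^{l+1}N$, and also $|\nu|>2^{l-1}N$ if $l\ge1$.

For a *level* $l\in\mathbb N_0^d$, let $\kappa_l$ be the tensor product, acting as a Fourier multiplier. Its kernel has $L^1$ norm bounded in terms of $d$ alone. This follows by Poisson summation, since the factors are dilates of two continuous, piecewise smooth functions of compact support. Define
$$|l|=\sum_jl_j,\qquad w_l=2^{-\alpha|l|},\qquad u_l=\kappa_l^2u,\qquad \|u\|_{\alpha,N}=\sup_l\frac{\|u_l\|_\infty}{w_l}.$$
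If this norm is finite, $u=\sum_lu_l$ converges absolutely and uniformly. The norms for different $N$ are equivalent, and describe the Hölder–Nikol'skii space of dominating mixed smoothness $\alpha$. Let $\mathcal F(\alpha,B)$ be the set of probability densities with $f\ge1/B$ and $\|f\|_{\alpha,1}\le B$.

We count arithmetic operations, comparisons, rounding and elementary functions of real numbers at unit cost.

**Theorem 1.** *For every $d$ there is a prior $\Pi$ on positive analytic sub-densities on $\Gamma$, independent of $n$, with the following properties for all $n\ge2$.*

*(i) $\Pi$ is a countable mixture of finite-dimensional models. In each model the parameters are independent a priori and a posteriori, and the evidence is an explicit product of one-dimensional integrals.*

*(ii) For every $D\in\Gamma^n$, $x\in\Gamma$ and $t\ge1$, a deterministic algorithm computes $p(D)$ and $p(x|D)$ to relative error $2^{-t}$ in $O(n(t+\ln n)^c)$ operations. The exponent $c$ and the implied constant depend only on $d$.*

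*(iii) Let $\alpha>0$, and let $D$ be sampled from $f\in\mathcal F(\alpha,B)$. With $\varepsilon_n=n^{-\alpha/(2\alpha+1)}(\ln n)^{1+d/2}$,*
$$R_n:=E\ln\frac{\prod_if(x^i)}{p(D)}\le Cn\varepsilon_n^2,\qquad E\int h^2(f,q)\,\Pi(dq|D)\le C\varepsilon_n^2 .$$

*(iv) In the setting of (iii), let $\partial$ be a partial derivative of order at most $r<\alpha$ in each variable. With expected posterior probability at least $1-C/\ln n$,*
$$\|\partial(\ln q-\ln f)\|_2\le C\,n^{-(\alpha-r)/(2\alpha+1)}(\ln n)^{c'}.$$

*The constants $C$ and $c'$ depend only on $d,\alpha,B$.*

The exponent in (iii) is minimax already for densities that depend on one coordinate. Part (iv) shows that the posterior also learns derivatives, which a histogram with slightly rounded edges would not.

**Example classes.** The same prior covers the following periodic densities, always assumed bounded away from zero. It needs no knowledge of which case holds.

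*Anisotropic classes:* Let $f$ be Hölder of order $\alpha_j$ in the $j$-th variable. Jackson's inequality gives $\|f_l\|_\infty\le C\min_j2^{-\alpha_jl_j}\le C2^{-\alpha|l|}$, where $1/\alpha=\sum_j1/\alpha_j$. So (iii) holds with this $\alpha$.

*Isotropic classes:* If all $\alpha_j=\alpha_0$, the rate is $n^{-\alpha_0/(2\alpha_0+d)}$ up to logarithms.

*Low-order interactions:* Let $f$ be a finite sum or product of $\alpha_0$-Hölder functions, each of at most $d_0$ variables. Each has mixed smoothness $\alpha_0/d_0$, and by Lemma 2(c) below so has $f$. The rate is $n^{-\alpha_0/(2\alpha_0+d_0)}$ up to logarithms. This includes Markov random fields with smooth potentials and cliques of size at most $d_0$, on an unknown graph that need not be decomposable.

All these exponents are minimax, see [Bir86, Sto94].

**Why mass must be lost.** Our models have the form
$$q_0(x)\exp\sum_{b=1}^K[\vartheta_bz_b(x)-\psi_b(\vartheta_b)],\qquad q_0>0.$$
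Suppose such a family, with non-constant Lipschitz $z_b$, were normalized for all $\vartheta$ in an open box. Under any member, the joint moment generating function of the $z_b$ would factorize, so the $z_b$ would be independent. Their joint range would then be a product of $K$ nondegenerate intervals. A Lipschitz image of $\Gamma$ has dimension at most $d$, so $K\le d$. Normalized families of this form are therefore too small for non-parametric estimation.

## 3 SPLITTING THE ENTROPY

**Notation.** Fix an integer $k\ge1$, an exponent $\alpha\in[1/k,k]$ and a power of two $N$. Let $g$ be a real trigonometric polynomial of degree at most $N$ in each variable, with $1/k\le g\le k$. Write $\|\cdot\|=\|\cdot\|_{\alpha,N}$. In Sections 3 and 4, $C$ denotes computable constants that depend only on $d$ and $k$. Their independence of $N$ and $g$ is essential.

The function $g^{-2}$ serves as a base density, and need not be normalized. We describe $f$ by $v=gf-1/g$, so that $f=g^{-2}(1+gv)$. For $\|gv\|_\infty<1$, the entropy relative to the base is
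$$H(v):=\int\frac{(1+gv)\ln(1+gv)-gv}{g^2}=\frac12\int v^2+\sum_{m\ge3}\frac{(-1)^m}{m(m-1)}\int g^{m-2}v^m.\tag{1}$$

**Balanced tuples.** For a tuple of levels $T=(l^1,\dots,l^m)$, let $|T|=\sum_i|l^i|$ and $W_T=2^{-\alpha|T|}$. Let $\bar l$ be its coordinatewise maximum. We say that $T$ *covers* $l$ if $2^{l_j}\le6m\,2^{\bar l_j}$ for all $j$. A tuple is *balanced* if each entry is covered by the tuple of the other entries. This only restricts the gap between the two largest values in each coordinate.

**Lemma 2.** *Let $\zeta\in[\frac1{k+2},k]$, and consider tuples of length $m$.*

*(a) The sum of $2^{-\zeta|T|}$ over all $T$ covering $l$ is at most $C^m2^{-\zeta|l|}$.*

*(b) The sum over balanced $T$ with $l^1=l$ is at most $C^m2^{-2\zeta|l|}$. The same holds with $\bar l=l$ in place of $l^1=l$.*

*(c) For $0\le m'\le m$, the frequencies of $g^{m'}u^1_{l^1}\cdots u^m_{l^m}$ satisfy $|\nu_j|<3m2^{\bar l_j}N$. They avoid the support of $\kappa_l$ unless $T$ covers $l$. Moreover,*
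$$\|g^{m'}u^1\cdots u^m\|\le C^m\|u^1\|\cdots\|u^m\|.$$

*Proof.* The sums factorize over coordinates, so for (a) and (b) let $d=1$. Put $S=(1-2^{-\zeta})^{-1}$. In a tuple covering $l$, some entry is at least $l-\log_2(6m)$. Hence the sum in (a) is at most $m(6m)^\zeta S^m2^{-\zeta l}$. For (b), apply (a) to the entries other than $l^1$, or other than a maximal entry, which has $m$ possible positions.

In (c), the frequencies are smaller than $\sum_i2^{l^i_j+1}N+m'N\le3m2^{\bar l_j}N$. If $T$ does not cover $l$, this is less than $2^{l_j-1}N$ for some $j$ with $l_j\geq 1$. For the norm bound, expand each $u^i$ into its levels, apply $\kappa_l^2$, and use (a). ∎

**Grids.** Let $\Xi_T$ be the product grid with $3m2^{\bar l_j}N$ equally spaced points in coordinate $j$. Averaging over $\Xi_T$ exactly integrates every trigonometric polynomial $u$ with frequencies $|\nu_j|<3m2^{\bar l_j}N$. For such $u$ and all $x$ we also have
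$$\frac1{|\Xi_T|}\sum_{\xi\in\Xi_T}|u(\xi-x)|\le(1+2\pi)^d\|u\|_1.\tag{2}$$
Indeed, in one dimension with $G$ grid points, $|u|\le G\int_I|u|+\int_I|u'|$ on each interval $I$ of length $1/G$. Sum over the intervals, use Bernstein's inequality $\|u'\|_1\le2\pi G\|u\|_1$, and iterate over coordinates.

**The decomposition.** The next proposition replaces the independence of subtrees.

**Proposition 3.** *There are $\delta=\delta(d,k)>0$ and a countable family of blocks $b$ with the following properties. Each block has a real trigonometric polynomial $Y_b$ and a polynomial $\varphi_b(y)=\beta_by^2+a_by^{m_b}$, with $\beta_b>0$ and $m_b\ge2$. Write $y_b(v)=\int Y_bv$.*

*(a) $\beta_b\le\varphi_b''\le3\beta_b$ on $[-1,1]$.*

*(b) $|y_b(v)|\le\|v\|/\delta$, and*
$$H(v)=\sum_b\varphi_b(y_b(v))\qquad\text{whenever }\|v\|\le\delta.$$

*(c) $\sum_b\beta_b(1+|Y_b(x)|)\le C$ for all $x$. Also $\|\sum_bc_b\beta_bY_b\|\le C$ for every finite sum with $|c_b|\le1$.*

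*(d) For every integer $L\ge1$ and $\tau=2^{-(2\alpha+1)L}$,*
$$\sum_b\min\{\beta_b,\tau\}\le CN^dL^d2^L\tau.$$

*Proof.* Let $\eta\in(0,1)$ and $\delta=\eta/(21k)$. We impose finitely many smallness conditions on $\eta$. The constants in these conditions do not depend on $\eta$.

*Blocks of higher degree.* Take a balanced $T$ of length $m\ge3$, a point $\xi\in\Xi_T$ and signs $\sigma\in\{\pm1\}^m$. For $b=(T,\xi,\sigma)$ let $m_b=m$ and
$$y_b(v)=\frac1m\sum_{i=1}^m\frac{\sigma_i\,v_{l^i}(\xi)}{\delta\,w_{l^i}},\qquad \beta_b=\frac{\delta^2\eta^{m-2}W_T}{2^m|\Xi_T|},$$
$$a_b=\frac{(-1)^m}{m(m-1)}\cdot\frac{m^m}{m!}\cdot\frac{\delta^mW_T\,g(\xi)^{m-2}\,\sigma_1\cdots\sigma_m}{2^m|\Xi_T|}.$$
Clearly $|y_b(v)|\le\|v\|/\delta$. Since $m^m/m!\le e^m\le21^{m-2}$, we have $m(m-1)|a_b|\le\beta_b$. This gives (a) for these blocks.

Let $\|v\|\le\delta$, and take $\eta$ so small that $k\delta\sum_lw_l\le\frac12$. Inserting $v=\sum_lv_l$ into (1) then gives an absolutely convergent sum over tuples. By Lemma 2(c), unbalanced tuples contribute zero, and the integral for a balanced tuple equals its average over $\Xi_T$. The polarization identity
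$$u_1\cdots u_m=\frac{m^m}{m!}\,2^{-m}\sum_\sigma\sigma_1\cdots\sigma_m\Big(\frac1m\sum_i\sigma_iu_i\Big)^m$$
for real numbers $u_i$ therefore yields
$$H(v)=\frac12\int v^2+\sum_{b:\,m_b\ge3}a_b\,y_b(v)^{m_b}.\tag{3}$$

*The cost of convexity.* Averaging over $\sigma$ removes the cross terms of $y_b^2$, and $\Xi_T$ integrates $v_{l^i}^2$ exactly. Hence
$$\sum_{b:\,m_b\ge3}\beta_by_b(v)^2=\sum_l\gamma_l\int v_l^2,\qquad 
\gamma_l=\frac1{w_l^2}\sum_{m\ge3}\frac{\eta^{m-2}}m\sum_{T:\,l^1=l}W_T,\tag{4}$$
where $T$ runs over balanced tuples of length $m$. By Lemma 2(b), $\gamma_l\le\sum_{m\ge3}C^m\eta^{m-2}$, which tends to zero with $\eta$, uniformly in $l$.

*Quadratic blocks.* We pay this cost out of the quadratic term of (3). Define the multiplier
$$\mu_l=\kappa_l\,(1-2\gamma_l\kappa_l^2)^{1/2}.$$
For small $\eta$, the kernel of $2\gamma_l\kappa_l^2$ has $L^1$ norm at most $\frac12$. The binomial series then bounds the $L^1$ norm of the kernel of $\mu_l$ by twice that of $\kappa_l$.

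Only levels $l'$ with $\max_j|l_j-l'_j|\le1$ meet the support of $\kappa_l$. Thus $\|\mu_lv\|_\infty\le C_1w_l\|v\|$ for a constant $C_1(d,k)$. For $T=(l,l)$ and $\xi\in\Xi_T$, define a block with $m_b=2$ by
$$y_b(v)=\frac{(\mu_lv)(\xi)}{C_1\delta w_l},\qquad\beta_b=\frac{C_1^2\delta^2w_l^2}{2|\Xi_T|},\qquad a_b=0.$$
It satisfies (a) and $|y_b(v)|\le\|v\|/\delta$. By Parseval's identity,
$$\sum_{b:\,m_b=2}\beta_by_b(v)^2=\frac12\sum_l\int(\mu_lv)^2=\frac12\int v^2-\sum_l\gamma_l\int v_l^2 .$$
Together with (3) and (4), this proves (b).

*Size of the statistics.* For every $m\ge2$, the weights $\beta_b$ of a tuple $T$ sum to at most $C\eta^{m-2}W_T$. Hence $\sum_b\beta_b\le C$ for small $\eta$.

Each $Y_b$ is a combination of kernels centred at $\xi$. In $\sum_bc_b\beta_bY_b$, collect all kernels of level $l$. By (2) and Lemma 2(b), the absolute values of these terms at any point sum to at most
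$$\frac C{w_l}\sum_{m\ge2}\eta^{m-2}\sum_{T:\,l^1=l}W_T\le Cw_l .$$
Summing over $l$ gives the first claim of (c). The collected terms have their frequencies in the support of $\kappa_l$, which meets at most $3^d$ neighbouring levels. This gives the second claim.

*Counting blocks.* Let $\theta=1/(2\alpha+1)$, so that $1-\theta=2\alpha\theta$ and $\tau^{-\theta}=2^L$. A tuple $T$ has at most $C^mN^d2^{|\bar l|}$ blocks, all of equal weight. Therefore
$$\sum_{b\text{ of }T}\beta_b^\theta\le C^mN^d\,\eta^{\theta(m-2)}\,2^{2\alpha\theta|\bar l|-\alpha\theta|T|}.$$
Sum over all tuples with a given $\bar l$. By Lemma 2(b) with $\zeta=\alpha\theta$, the result is at most $CN^d$ for small $\eta$. Since $\min\{\beta,\tau\}\le\beta^\theta\tau^{1-\theta}$, the tuples with $|\bar l|\le L$ contribute at most $CN^dL^d2^L\tau$ to (d).

By Lemma 2(b) with $\zeta=\alpha$, the remaining tuples have total weight at most
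$$C\sum_{|\bar l|>L}2^{-2\alpha|\bar l|}\le CL^{d-1}2^{-2\alpha L}=CL^{d-1}2^L\tau.\qquad∎$$

## 4 THE TANGENT MODEL

**From tangents to sub-densities.** Define
$$z_b(x)=g(x)Y_b(x)-\int\frac{Y_b}g,\qquad q_0=g^{-2}\exp\Big(1-\int g^{-2}\Big).$$
For a probability density $f$ we have $\int fz_b=y_b(gf-1/g)$. For a finitely supported sequence $s=(s_b)$ of tangent points, put
$$q_s(x)=q_0(x)\exp\sum_b\Big[\varphi_b(s_b)+\varphi_b'(s_b)\big(z_b(x)-s_b\big)\Big].\tag{5}$$
Blocks with $s_b=0$ contribute nothing, so $q_s$ is positive and analytic.

Proposition 3(b) holds only in a small ball, whereas $\int q_s\le1$ says that a linear functional lies below the entropy everywhere. The next proof closes this gap by showing that the worst point lies in the ball.

**Lemma 4.** *There is $\omega=\omega(d,k)\in(0,\frac12]$ such that the following hold whenever all $|s_b|\le\omega$.*

*(a) $\int q_s\le1$.*

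*(b) $|\ln q_s(x)|\le C$ and $\sum_b|\partial\ln q_s(x)/\partial s_b|\le3\sum_b\beta_b(1+|z_b(x)|)\le C$.*

*(c) If $f$ is a probability density and $v=gf-1/g$ satisfies $\|v\|\le\delta$, then*
$$\int f\ln\frac f{q_s}\le\frac32\sum_b\beta_b\big(y_b(v)-s_b\big)^2.$$

*Proof.* (a) Let
$$P=\sum_b\varphi_b'(s_b)Y_b,\qquad Q=\sum_b[s_b\varphi_b'(s_b)-\varphi_b(s_b)].$$
Then $q_s=g^{-2}e^{gP-\lambda}$ with $\lambda=Q+\int P/g+\int g^{-2}-1$.

Since $|\varphi_b'(s_b)|\le3\omega\beta_b$, Proposition 3(c) gives $\|P\|\le C\omega$. Put
$$v^*=\frac{e^{gP}-1}g=\sum_{m\ge1}\frac{g^{m-1}P^m}{m!}.$$
By Lemma 2(c), $\|v^*\|\le e^{C\omega}-1$, which is at most $\delta$ for small $\omega$. Each $\varphi_b$ lies above its tangents on $[-1,1]$. So Proposition 3(b) gives
$$H(v^*)\ge\int Pv^*-Q.$$
On the other hand, with $Z=\int g^{-2}e^{gP}$, definition (1) gives
$$H(v^*)=\int Pv^*+\int P/g-Z+\int g^{-2}.$$
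Hence $Z\le1+\lambda$, and $\int q_s=Ze^{-\lambda}\le(1+\lambda)e^{-\lambda}\le1$.

(b) The derivative is $\varphi_b''(s_b)(z_b(x)-s_b)$. Both bounds follow from Proposition 3(a,c) and $1/k\le g\le k$.

(c) By (1), $\int f\ln(f/q_0)=H(v)$. With $y_b=y_b(v)$, equation (5) therefore gives
$$\int f\ln\frac f{q_s}=\sum_b\big[\varphi_b(y_b)-\varphi_b(s_b)-\varphi_b'(s_b)(y_b-s_b)\big].$$
Now use $\varphi_b''\le3\beta_b$. ∎

**Finite models.** A model is a tuple $M=(k,N,g,\alpha,L)$, where the integer $L$ is its *depth*. Call a block *active* if $\beta_b>\tau=2^{-(2\alpha+1)L}$. By Proposition 3(d), the number of active blocks is $K\le CN^dL^d2^L$. For active blocks let the $s_b$ be independent and uniform on $[-\omega,\omega]$. Set all other $s_b$ to zero.

**The evidence.** Let $\bar z_b=\frac1n\sum_iz_b(x^i)$ and
$$F_b(s)=n\big[\varphi_b(s)+\varphi_b'(s)(\bar z_b-s)\big].$$
Multiplying (5) over the data and integrating gives
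$$p_M(D)=\prod_{i=1}^nq_0(x^i)\prod_{b\text{ active}}\frac1{2\omega}\int_{-\omega}^{\omega}e^{F_b(s)}\,ds.\tag{6}$$
Given $D$ and $M$, the active $s_b$ are independent, with densities proportional to $e^{F_b}$. No approximation has been made.

**The infinite mixture.** Let $\mathcal G_{k,N}$ be the finite set of admissible $g$ with Fourier coefficients in $N^{-1}(\mathbb Z+\mathrm i\mathbb Z)$. The condition $1/k\le g\le k$ is decidable by Tarski's theorem. Fix a program that, on input $(k,N)$, lists $\mathcal G_{k,N}$ and computes rational values for the constants above.

Let $A(k,N)$ be the maximum of its running time and the numbers
$$k,\quad N,\quad|\mathcal G_{k,N}|,\quad1/\delta,\quad1/\omega,\quad C_1,\quad CN^d,$$
where $C$ is the largest constant in Proposition 3(d) and Lemma 4(b). We use all models with
$$A(k,N)^2\le L,\qquad g\in\mathcal G_{k,N},\qquad\alpha\in[1/k,k]\cap L^{-1}\mathbb Z.$$
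There are at most $L^3$ models of depth $L$. Each of them satisfies
$$K\le L^{d+1/2}2^L,\qquad|\ln q_s|\le L,\qquad\sum_b|\partial\ln q_s/\partial s_b|\le L.\tag{7}$$
The prior $\Pi$ mixes them with weights
$$\pi_M\propto\exp(-L^{d+2}2^L).$$
It depends only on $d$, and $p(D)=\sum_M\pi_Mp_M(D)$. This proves Theorem 1(i).

## 5 CONVERGENCE ($n\to\infty$)

In this section $f\in\mathcal F(\alpha,B)$ and $\theta=1/(2\alpha+1)$. Constants may depend on $d,\alpha,B$.

**Every true density is close to a base.** Let $N\ge N_1$ be powers of two. In one dimension, $\kappa_0^2$ at scale $N$ is the sum of the first $1+\log_2(N/N_1)$ multipliers $\kappa_l^2$ at scale $N_1$. The other multipliers are merely renumbered. Treating $l=0$ and $l\ne0$ separately gives
$$\|u\|_{\alpha,N}\le C\max\big\{\|u\|_\infty,\ (N_1/N)^\alpha\|u\|_{\alpha,N_1}\big\},\tag{8}$$
with $C$ depending only on $d$ and $\alpha$.

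The class $\mathcal F(\alpha,B)$ is totally bounded in the supremum norm, because the tails of $\sum_lf_l$ are uniformly small. Choose $k$ with $2/k\le\alpha\le k$ and $2/k\le f^{-1/2}\le k/2$ throughout the class. This fixes $\delta$ and $\omega$.

Approximate the functions $f^{-1/2}$ uniformly by finitely many trigonometric polynomials $g$ with dyadic rational coefficients. This makes $v=gf-1/g$ as small in supremum norm as we wish. Let $N_1$ exceed their degrees. By Lemma 2(c) and the analyticity of $1/g$, the norms $\|v\|_{\alpha,N_1}$ are uniformly bounded. By (8), there is one $N$ such that every $f$ in the class has a $g\in\mathcal G_{k,N}$ with
$$\|gf-1/g\|_{\alpha,N}\le\omega\delta/2.\tag{9}$$

We can make the left side smaller still. Then Lemma 2(c), applied to the series of $\ln f=-2\ln g+\ln(1+gv)$, also gives $\|\ln f\|_{\alpha,1}\le C$.

**The evidence is large.** Let $L$ be the least integer with $L\ge A(k,N)^2$ and $2^L\ge n^\theta$. Let $\alpha'$ be the largest multiple of $1/L$ not exceeding $\alpha$. Since $L\ge k$, we have $\alpha'\ge1/k$.

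Consider the model $M=(k,N,g,\alpha',L)$. Its threshold satisfies $\tau\le4/n$. Inequality (9) remains true for $\alpha'$, so all $|y_b(v)|\le\omega/2$.

Within $M$, the event that $|s_b-y_b(v)|\le\omega/(2\sqrt n)$ for all active $b$ has probability $(2\sqrt n)^{-K}$. On this event, Lemma 4(c) and Proposition 3(c,d) give
$$n\int f\ln\frac f{q_s}\le C+Cn\sum_{\beta_b\le\tau}\beta_b\le CL^d2^L.$$
Restrict the evidence integral to this event and apply Jensen's inequality. Then
$$R_n\le-\ln\pi_M+K\ln(2\sqrt n)+CL^d2^L\le Cn^\theta(\ln n)^{d+2}=Cn\varepsilon_n^2.$$

**Posterior contraction.** Put
$$U=\int e^{nh^2(f,q)}\prod_i\frac{q(x^i)}{f(x^i)}\,\Pi(dq).$$
Jensen's inequality, first for the posterior and then for the data, gives
$$n\,E\int h^2(f,q)\,\Pi(dq|D)\le R_n+E\ln U\le R_n+2\ln E\sqrt U.\tag{10}$$

Cut the parameter cube of each model into $(nL)^K$ equal cubes $J$. Let $\pi_J$ be the prior mass of $J$, and pick a member $q_J$. By (7), $\ln q$ varies by at most $1/n$ on $J$. So the likelihood there is at most $e$ times that of $q_J$, and $h^2(f,q)\le h^2(f,q_J)+1/n$. Also
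$$E\prod_i\sqrt{q_J(x^i)/f(x^i)}=\big(1-\tfrac12h^2(f,q_J)\big)^n\le e^{-nh^2(f,q_J)/2}.$$
Subadditivity of the square root now gives
$$E\sqrt U\le e\sum_J\sqrt{\pi_J}\le C\sum_LL^3\exp\Big(\tfrac12L^{d+1/2}2^L\big[\ln(nL)-L^{3/2}\big]\Big).$$
The terms with $L^{3/2}\ge2\ln(nL)$ have a bounded sum. The others have $L=O((\ln n)^{2/3})$. Hence $\ln E\sqrt U\le Cn^{\theta}$, and (10) completes the proof of Theorem 1(iii).

**Derivatives.** Repeat the first step of (10) with $\frac12L^{d+2}2^L$ in place of $nh^2$. The new $U$ has bounded expectation, because $E\prod_i(q/f)(x^i)\le1$. So the expected posterior mean of $2^L$ is at most $Cn\varepsilon_n^2$. By Markov's inequality, outside a set of expected posterior probability $C/\ln n$,
$$2^L\le n\varepsilon_n^2\ln n\qquad\text{and}\qquad h^2(f,q)\le\varepsilon_n^2\ln n.$$
For such $q$ we have $L\le C\ln n$ and $K\le X:=Cn^\theta(\ln n)^{2d+4}$.

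Let $u=\ln q-\ln f$. From $|u|\le(2+|u|)\,|e^{u/2}-1|$, (7) and $f\ge1/B$, we get $\|u\|_2\le Ch(f,q)\ln n$. Call $\nu$ *low* if $\prod_j(1+|\nu_j|)\le X$. The low frequencies contribute at most $CX^r\|u\|_2$ to $\|\partial u\|_2$.

Now write $\ln q=gP-2\ln g-\lambda$ as in Lemma 4, with the $g$ of its own model. All frequencies of $gP$ are low, since each active tuple has $|\Xi_T|\le K$. The other frequencies of $u$ thus come from $-2\ln g-\ln f$.

By Bernstein's inequality, the derivatives of $\ln g$ up to order $\lceil d\alpha\rceil$ are bounded by a fixed power of $2kN\le2L$. So $\|2\ln g+\ln f\|_{\alpha,1}$ is at most a constant times a power of $\ln n$. Up to this factor, the remaining contribution is at most
$$\sum_{2^{|l|}>X/2^d}2^{(r-\alpha)|l|}\le CX^{r-\alpha}(\ln X)^{d-1}.$$
Both contributions are $n^{-(\alpha-r)\theta}$ up to logarithms. This proves Theorem 1(iv).

## 6 THE ALGORITHM

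**What it computes.** The algorithm returns $p(D)$ to relative error $2^{-t}$. Two calls give $p(x|D)$. Write $\ell=t+\ln n$, and call a quantity *small* if it is $O(\ell^c)$, with constants depending only on $d$.

> **TangentEvidence$(D,t)$**
>
> 1. List the models with $2^L\le C_2(n+t)$, for a sufficiently large $C_2=C_2(d)$.
> 2. For each model, list its active tuples and compute the required $\gamma_l$.
> 3. Compute all active $\bar z_b$ by fast Fourier transforms.
> 4. Evaluate the one-dimensional integrals in (6).
> 5. Return $\sum_M\pi_Mp_M(D)$ over the listed models.

**Truncating the mixture.** By (7), $p_M(D)\le e^{nL}$, while one fixed model gives $p(D)\ge e^{-Cn}$. For $2^L\ge2n$, depth $L$ contributes at most $CL^3\exp(-\frac12L^{d+2}2^L)$. The omitted depths therefore contribute less than $2^{-t-2}p(D)$ when $C_2$ is large. The normalizing constant of the $\pi_M$ is computed by the same truncation.

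The remaining models have $L=O(\ell)$ and $K\le n\ell^{O(1)}$. Their number is small. They are found by running the program of Section 4 for $\sqrt L$ steps on each pair $k,N\le\sqrt L$.

**Listing the blocks.** All blocks of a tuple are active together. So an active tuple has $2^m\le K$ and $2^{|\bar l|}\le K$, which leaves a small number of pairs $(m,\bar l)$. For each pair, activity is an upper bound on $|T|$.

Balance involves only the two largest values in each coordinate. One can thus find the least $|T|$ among the balanced completions of a partial tuple in a small number of operations. Backtracking then lists the active tuples at small cost per tuple.

The series (4) for $\gamma_l$ has geometric tails, both in $m$ and in the entries. Its inner sum factorizes over coordinates. A recursion over the entries that remembers the two largest values evaluates it to any small number of bits at small cost.

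**Computing the statistics.** We need the Fourier coefficients of $\frac1n\sum_ig(x^i)\delta_{x^i}-1/g$ on the supports of a small number of $\kappa_l$. Here $\delta_{x^i}$ is a point mass. A small number of bits suffices, because $\ln p_M(D)$ is $3n\beta_b$-Lipschitz in $\bar z_b$ and $\ln(1/(\delta w_l))$ is small.

For the data term we use the Taylor method of [AD96]. Round each $x^i$ to the grid $\Xi_{(l,l)}$, which has at most $K$ points. The phase caused by the rounding is bounded, so its exponential can be replaced by a Taylor polynomial of small degree in $d$ variables. Each monomial requires one pass through the data and one FFT.

The function $1/g$ is analytic and bounded by $2k$ in a complex strip of width $\ell^{-O(1)}$. The trapezoidal rule with a small number of nodes gives all its non-negligible coefficients, as well as $\int g^{-2}$.

Finally, at most $m$ inverse FFTs on $\Xi_T$ give the values from which all $\bar z_b$ of a tuple are formed. The total cost per model is $(n+K)\ell^{O(1)}$.

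**Evaluating the integrals.** The polynomial $F_b$ has degree $O(\ell)$, and
$$F_b'(s)=n\varphi_b''(s)(\bar z_b-s).$$
So it is unimodal on $[-\omega,\omega]$, with its maximum $F^*$ at the point nearest to $\bar z_b$. By (7), $|F_b'|\le nL$. Hence its integral in (6) is at least $e^{F^*-1}\min\{\omega,1/(nL)\}$.

For relative error $2^{-t-3}/K$, it therefore suffices to integrate over the interval on which $F_b\ge F^*-C\ell$. We locate this interval by bisection. On it we replace the exponential of $F_b-F^*$ by a Taylor polynomial of degree $O(\ell)$, and integrate the resulting polynomial exactly. Each block has small cost.

Summing over blocks and models gives $O(n\ell^c)$ operations, for every data set. This proves Theorem 1(ii). ∎

## 7 DISCUSSION

We constructed one prior on smooth sub-densities whose posterior factorizes within each finite model. Its evidence takes nearly linear time, and it adapts up to logarithms to every order of mixed smoothness in every fixed dimension. Neither disjoint cells nor a decomposable graph is needed for a factorizing posterior with near-minimax rates. Convexity of the entropy can take their place.

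This addresses the obstacle raised in [Hut04], but the model is not the normalized piecewise linear one asked for there. Section 2 shows that a likelihood of our form must lose mass, and Theorem 1 bounds the expected posterior loss by $C\varepsilon_n^2$. The algorithm does not compute this mass. One may instead put it on a smooth bump supported in an arbitrarily small fixed ball. Every draw is then a smooth probability density, and the evidence and parameter posterior are unchanged as long as no observation falls in that ball.

The rates require periodicity and a positive lower bound on $f$. The infinite mixture is summed to a prescribed precision, whereas the tail of Hutter's recursion has a closed form. We have not optimized the logarithms or the constants, and the prior as defined is not meant for practical use. The most useful next step would be a version of Proposition 3 on a ball of moderate radius, since the small radius is what forces the large mixture over bases.
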